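# Necessary and Sufficient Conditions for the Knaster–Kuratowski–Mazurkiewicz Theorem and Minimax Inequalities on Products

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The Knaster–Kuratowski–Mazurkiewicz (KKM) theorem [10, 5] and Fan's minimax inequality [6] began as statements about convex sets.

Horvath [8, 9] found that the convex hull of a finite set $A$ may be exchanged for any contractible set $\Gamma_A$ increasing with $A$. Bardaro and Ceppitelli [1] called the resulting structure an H-space, and proved minimax inequalities in it for functions with values in Riesz spaces. Park and Kim [17] weakened the axioms further. Contractible and acyclic sets had served a similar purpose earlier in [2, 4].

All these conditions are sufficient. In this paper we determine which topological condition is necessary when the KKM theorem is required, as in the convex case, to survive finite products. Systems of inequalities and Nash's theorem [15] call for this requirement; in Park's abstract convex spaces the validity of the KKM theorem in the product is taken as a hypothesis [16].

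Suppose that the sets $\Gamma_A$ are compact Hausdorff, with no other restriction on their topology. To every finite set we attach one cohomology class. Theorem 1 concerns a family of such spaces, one of which has two points with disjoint hulls. It states that the KKM theorem holds in all finite products of members of the family if and only if all the classes are nonzero in a single theory from the following list: rational cohomology, cohomology modulo a prime, and the Morava $K$-theories.

For locally convex convexity spaces the condition says exactly that all the hulls $\Gamma_A$ are acyclic for one such theory (Theorem 2). If, moreover, the hulls have the homotopy type of finite polyhedra, it says that they are rationally acyclic.

Theorem 3 shows that no Morava $K$-theory can be left out of Theorem 1, and that no bounded number of factors is enough.

For compact convexity spaces, the condition of Theorem 1 is also equivalent to Fan's inequality on products, with scalar or Riesz space values (Theorem 4). If continuous quasi-convex functions separate points from hulls, then acyclicity of the hulls is equivalent to Nash's theorem for arbitrary finite numbers of players (Theorem 5).

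The proof of necessity turns a null-homotopy of a suspended smash product into a counterexample to the KKM theorem, with additional factors supplying the suspension coordinates. The null-homotopy comes from the nilpotence theorem of Devinatz, Hopkins and Smith [3, 7].

The relation between KKM coverings of a single space and maps into spheres is classical; see Musin [14] for a recent treatment. Lopez [11] showed that the fixed point property of polyhedra can be lost in products. We know of no earlier converse of the kind given here.

## 2. A Converse of the Generalized Knaster–Kuratowski–Mazurkiewicz Theorem

We start from the definition in [1], with compactness in place of contractibility. All spaces are Hausdorff, and the finite sets denoted by $A,B,S$ are nonempty.

**Definition 1.** A *hull space* is a nonempty space $X$ together with nonempty compact sets $\Gamma_A\subset X$, one for each finite $A\subset X$, which increase with $A$. A set $D\subset X$ is *convex* if $\Gamma_A\subset D$ for all finite $A\subset D$.

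A hull space is a *convexity space* if each $\Gamma_A$ is convex and contains $A$, and $\Gamma_{\{x\}}=\{x\}$ for all $x$. The $\Gamma_A$ are then called *polytopes* (cf. [20]). The space is *locally convex* if each point has a base of convex neighborhoods.

A finite product of hull spaces is a hull space with $\Gamma_B=\prod_i\Gamma_{\mathrm{pr}_iB}$.

**Definition 2.** A multifunction $F:X\to X$ is *KKM* if $\Gamma_A\subset\bigcup_{x\in A}F(x)$ for all finite $A$. The space $X$ has the *KKM property* if, whenever $F$ is KKM and its values meet every compact set in a closed set, these values have the finite intersection property.

A family $\mathcal X$ of hull spaces is a *KKM family* if every finite product of its members, repetitions allowed, has the KKM property.

We recall the topology that will be needed. A pointed compact space $Z$ is an inverse limit of pointed finite polyhedra $Z_\nu$, and a map from $Z$ to a polyhedron factors, up to homotopy, through some $Z_\nu$ [12, Chap. I]. For a spectrum $L$ we use the Čech groups $\tilde L^*(Z)=\varinjlim\tilde L^*(Z_\nu)$.

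For locally compact $Z$ we put $L_c^*(Z)=\tilde L^*(Z^+)$, where $Z^+$ is the one-point compactification; the subscript is dropped if $Z$ is compact. These groups are functorial and homotopy invariant for proper maps, and $L_c^{q+1}(Z\times\mathbb R)\cong L_c^q(Z)$. A closed set $Z'\subset Z$ gives a natural exact sequence

$$\cdots\to L_c^{q-1}(Z')\xrightarrow{\ \delta\ }L_c^q(Z\setminus Z')\to L_c^q(Z)\to L_c^q(Z')\to\cdots .$$

For a prime $p$ and $1\le h<\infty$, let $K(p,h)$ be the Morava $K$-theory of height $h$. Its coefficient ring is $\mathbb F_p[v_h^{\pm1}]$, with period $2(p^h-1)$. Put $K(p,\infty)=H\mathbb F_p$ and

$$\mathcal K_p=\{K(p,h):1\le h\le\infty\},\qquad \mathcal K=\{H\mathbb Q\}\cup\bigcup_p\mathcal K_p .$$

For $K\in\mathcal K$, every graded module over $K^*=K^*(\mathrm{pt})$ is free, and the homology and cohomology of a finite spectrum are dual. The Künneth formula

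$$K_c^*(Z\times Z')\cong K_c^*(Z)\otimes_{K^*}K_c^*(Z')$$

holds; see [19, Sect. 1.5] for polyhedra, and pass to the limit. A compact space is *$K$-acyclic* if its map to a point induces an isomorphism in $K$-cohomology.

We shall use three known theorems.

**(N)** [7, Theorem 3(iii)]. If a map from a finite spectrum to a $p$-local spectrum induces zero in $K$-homology for all $K\in\mathcal K_p\cup\{H\mathbb Q\}$, then one of its smash powers is null.

**(P)** [7, Theorem 9; 19, Sect. 1.5]. For each prime $p$ and $1\le h<\infty$, there are a finite spectrum $R$ with finite $p$-primary homology and a map $f:\Sigma^dR\to R$, $d>0$, such that $K(p,h)_*f\ne0$ and $K(p,h')_*f=0$ for all finite $h'\neq h$.

**(R)** [18, Theorem 2.11]. A finite polyhedron which is $K$-acyclic for some $K\in\mathcal K$ is rationally acyclic. (For $K=H\mathbb F_p$ this follows from the universal coefficient theorem.)

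Let $S$ be a finite subset of a hull space $X$. Denote by $V=V_S$ the quotient of $\mathbb R^S$ by the constant functions, and by $A(v)\subset S$ the set where $v\in V$ attains its maximum. For $\varepsilon\ge0$ put

$$G_S^\varepsilon=\bigcup_{A\subset S}\Gamma_A\times\{v\in V: v(s)\ge\max v-\varepsilon\ \text{ for all } s\in A\}.$$

These are closed subsets of $\Gamma_S\times V$. As $\varepsilon\downarrow0$ they decrease to

$$G_S=G_S^0=\{(y,v):y\in\Gamma_{A(v)}\}.$$

The projection $\pi_S:G_S\to V$ is proper, so it extends to a map $\pi_S^+$ of $G_S^+$ into the sphere $V^+$. We write $\iota$ for the fundamental class, with compact supports, of a Euclidean space. Its sign will not matter.

**Definition 3.** Let $K\in\mathcal K$. A hull space $X$ is *$K$-essential* if $\pi_S^*\iota\ne0$ in $K_c^*(G_S)$ for every finite $S\subset X$.

*Remarks.* (1) Suppose that for each $S$ there is a continuous map $\varphi$ of the simplex with vertex set $S$ into $X$ which carries the face spanned by each $A\subset S$ into $\Gamma_A$. This is the axiom of [17], and it holds in H-spaces [9]. Then $X$ is $K$-essential for every $K$.

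Indeed, let $t(v)=\max(v-\tau,0)$, where the constant $\tau$ is chosen so that the coordinates of $t(v)$ have sum $1$. The map $v\mapsto(\varphi(t(v)),v-t(v))$ takes $V$ into $G_S$, and its composition with $\pi_S$ is properly homotopic to the identity.

(2) Every compact metric space is a locally convex convexity space when $\Gamma_A$ is the intersection of all closed balls containing $A$. We call this its *ball structure*.

We first describe the failure of the KKM property one factor at a time.

**Definition 4.** Let $X_1,\dots,X_k$ be hull spaces, let $S_i\subset X_i$ be finite, and let $C_i$ be compact with $\Gamma_{S_i}\subset C_i\subset X_i$. An *escape scheme* on $C=\prod C_i$ is an open covering $\{U_{i,s}:1\le i\le k,\ s\in S_i\}$ of $C$ such that

$$y\in\bigcap_{s\in A}U_{i,s}\ \Longrightarrow\ y_i\notin\Gamma_A\qquad(A\subset S_i).$$

**Lemma 1.** *If there is an escape scheme, then $X=\prod X_i$ lacks the KKM property. Conversely, if $X$ lacks the KKM property, there are sets $S_i$ for which an escape scheme exists with every choice of the $C_i$.*

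*Proof.* Given a scheme, choose closed sets $D_i\subset\bigcup_sU_{i,s}$ covering $C$. For $\sigma\in\prod S_i$ put

$$O_\sigma=\bigcap_i\big(U_{i,\sigma_i}\cup(C\setminus D_i)\big),\qquad F(\sigma)=C\setminus O_\sigma ,$$

and put $F(x)=X$ at all other points. The $O_\sigma$ form an open covering of $C$, so the $F(\sigma)$ are closed and have empty intersection.

To see that $F$ is KKM, let $B\subset\prod S_i$; then $\Gamma_B\subset C$. If $y\in O_\sigma$ for all $\sigma\in B$, take $i$ with $y\in D_i$. Then $y\in U_{i,s}$ for all $s\in\mathrm{pr}_iB$, and so $y\notin\Gamma_B$.

Conversely, let $F$ violate the KKM property. Choose the $S_i$ so that the $F(\sigma)$, $\sigma\in\prod S_i$, have empty intersection. Let $\{\lambda_\sigma\}$ be a partition of unity on $C$ with closed supports in the sets $C\setminus F(\sigma)$, and put $B(y)=\{\sigma:y\in\operatorname{supp}\lambda_\sigma\}$.

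Since $F$ is KKM, $y\notin\Gamma_{B(y)}$. Hence the sets $O_i=\{y\in C:y_i\notin\Gamma_{\mathrm{pr}_iB(y)}\}$ cover $C$. They are open, because $B(y')\subset B(y)$ for $y'$ near $y$. The sets

$$U_{i,s}=\{y\in O_i:\lambda_\sigma(y)>0\text{ for some }\sigma\text{ with }\sigma_i=s\}$$

form an escape scheme. ∎

The next lemma is the link with stable homotopy. We write $G_i,V_i,\pi_i$ for the objects attached to $S_i\subset X_i$.

**Lemma 2.** *Let $\varphi=\pi_1^+\wedge\dots\wedge\pi_k^+=(\pi_1\times\dots\times\pi_k)^+$.*

(a) *If there is an escape scheme with the sets $S_1,\dots,S_k$, then $\varphi$ is null-homotopic.*

(b) *Let $X_0$ be a hull space with points $a,b$ such that $\Gamma_{\{a\}}\cap\Gamma_{\{b\}}=\emptyset$. If some suspension of $\varphi$ is null-homotopic, then $X_1\times\dots\times X_k\times X_0^M$ lacks the KKM property for some $M$.*

*Proof.* (a) Take a partition of unity $\{\lambda_{i,s}\}$ subordinate to the scheme, and let $g_i(y)\in V_i$ be the class of $(\lambda_{i,s}(y))_{s\in S_i}$. For each $y$ there is an $i$ with $\max_s\lambda_{i,s}(y)>0$. For this $i$ we have $y\in U_{i,s}$ for all $s\in A(g_i(y))$, so $(y_i,g_i(y))\notin G_i$.

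Thus the proper homotopy $(y,v)\mapsto v-\tau g(y)$, $0\le\tau\le1$, deforms $\prod\pi_i$ into a map which omits $0$. The complement of $0$ in the sphere contracts to the point at infinity, and (a) follows.

(b) Let $\Sigma^N\varphi$ be null-homotopic, with $N\ge1$. Put $C=\prod\Gamma_{S_i}$, identify $\prod V_i\times\mathbb R^N$ linearly with $\mathbb R^{M-1}$, and consider the closed sets

$$Z_0=\prod G_i\times\mathbb R^N\subset C\times\mathbb R^{M-1},\qquad Z=Z_0\times\mathbb R\subset C\times\mathbb R^M .$$

Let $Q_0=[-1,1]^{M-1}$ and $Q=Q_0\times[-1,1]$. We first construct a continuous $\Phi:C\times Q\to\mathbb R^M$ such that

$$\Phi(y,w)=w\ \text{ for }w\in\partial Q,\qquad \Phi\ne0\ \text{ on }Z\cap(C\times Q).\tag{1}$$

The set $Z_0$ is invariant under positive dilations of $\mathbb R^{M-1}$. A radial homeomorphism therefore identifies $\Sigma^N\varphi$ with the projection

$$\big(Z_0\cap(C\times Q_0)\big)\big/\big(Z_0\cap(C\times\partial Q_0)\big)\to Q_0/\partial Q_0 .$$

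Let $\kappa:\partial Q\to Q_0/\partial Q_0$ collapse the union of all facets other than $Q_0\times\{-1\}$. This is a homotopy equivalence. A pointed null-homotopy of the displayed projection, parametrized by the last coordinate, is a map $Z\cap(C\times Q)\to Q_0/\partial Q_0$ which equals $\kappa(w)$ when $w\in\partial Q$.

Composing with a homotopy inverse of $\kappa$, we see that the projection $Z\cap(C\times\partial Q)\to\partial Q$ is homotopic to a map which extends over $Z\cap(C\times Q)$. By Borsuk's homotopy extension theorem, the projection itself has such an extension with values in $\partial Q$. Extend it by $w$ on $C\times\partial Q$, and then to $C\times Q$ by Tietze's theorem. This gives (1).

The zero set of $\Phi$ is compact and misses $Z$. Hence it misses $\prod G_i^\varepsilon\times\mathbb R^{N+1}$ for some $\varepsilon>0$.

We now let each coordinate of $w$ be controlled by a copy of $X_0$, with the finite set $\{a,b\}$. Put $C_0=\Gamma_{\{a,b\}}$, and choose a continuous $\rho:C_0\to[-1,1]$ equal to $-1$ on $\Gamma_{\{a\}}$ and to $1$ on $\Gamma_{\{b\}}$. For $(y,z)\in C\times C_0^M$, let $w=(\rho(z_1),\dots,\rho(z_M))$, and let $v_i$ be the component of $w$ in $V_i$. For $i\le k$, $s\in S_i$ and $j\le M$, define open subsets of $C\times C_0^M$ by

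$$U_{i,s}=\{(y_i,v_i)\notin G_i^\varepsilon,\ \ v_i(s)>\max v_i-\varepsilon\},$$

$$U_{k+j,a}=\{\Phi_j(y,w)>0\},\qquad U_{k+j,b}=\{\Phi_j(y,w)<0\}.$$

A point where $\Phi\neq0$ lies in a set of the second kind. At a point where $\Phi=0$, some $(y_i,v_i)$ lies outside $G_i^\varepsilon$, so the point belongs to $U_{i,s}$ for $s\in A(v_i)$. Thus the sets form a covering.

For $i\le k$, the condition of Definition 4 follows from the definition of $G_i^\varepsilon$. If $z_j\in\Gamma_{\{a\}}$, then $w_j=-1$, so $\Phi_j=-1$ by (1), and the point is not in $U_{k+j,a}$. The same argument applies to $b$, and $U_{k+j,a}\cap U_{k+j,b}=\emptyset$. We have obtained an escape scheme, and Lemma 1 completes the proof. ∎

We make $\mathcal K$ a compact space as follows. Each $\mathcal K_p$ is a convergent sequence with limit $H\mathbb F_p$, and $\mathcal K$ is the one-point compactification of their disjoint union, with $H\mathbb Q$ at infinity.

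**Lemma 3.** *Let $\varphi:Z\to\mathbb S^n$ be a pointed map of a compact space into a sphere. Let $N(\varphi)$ be the set of $K\in\mathcal K$ for which $\varphi$ is nonzero in reduced $K$-cohomology. Then $N(\varphi)$ is closed. If it is empty, some suspension of some smash power of $\varphi$ is null-homotopic.*

*Proof.* Suppose first that $Z$ is a finite polyhedron. When $2(p^h-1)>\max(n,\dim Z)$, the Atiyah–Hirzebruch spectral sequence naturally identifies $K(p,h)^n$ with $H^n(\,\cdot\,;\mathbb F_p)$ on $Z$ and $\mathbb S^n$. So if $H\mathbb F_p\notin N(\varphi)$, a neighborhood of $H\mathbb F_p$ misses $N(\varphi)$.

If $H\mathbb Q\notin N(\varphi)$, the stable class of $\varphi$ has finite order $r$, since rational stable cohomotopy is rational cohomology. Then $N(\varphi)$ misses $\mathcal K_p$ for all $p\nmid r$. The other points of $\mathcal K$ are isolated, so $N(\varphi)$ is closed.

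If $N(\varphi)=\emptyset$, apply (N) at each of the finitely many primes dividing $r$. A sufficiently high smash power of $\varphi$ is then stably null after localization at every prime, and hence stably null.

In general, $\varphi$ factors up to homotopy through a compatible system of maps $\varphi_\nu:Z_\nu\to\mathbb S^n$, $\nu\ge\nu_0$. By the definition of Čech cohomology, the closed sets $N(\varphi_\nu)$ decrease to $N(\varphi)$. If their intersection is empty, one of them is empty, and the first case applies. ∎

**Theorem 1.** *Let $\mathcal X$ be a family of hull spaces, one of which has points $a,b$ with $\Gamma_{\{a\}}\cap\Gamma_{\{b\}}=\emptyset$. The following are equivalent:*

(a) *$\mathcal X$ is a KKM family;*

(b) *there is $K\in\mathcal K$ such that every member of $\mathcal X$ is $K$-essential.*

*Proof.* Assume (b). For any members $X_1,\dots,X_k$ and any finite $S_i\subset X_i$, the Künneth formula gives

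$$(\pi_1\times\dots\times\pi_k)^*\iota=\pm\,\pi_1^*\iota\times\dots\times\pi_k^*\iota\ne0 .$$

By Lemma 2(a) there is no escape scheme. By Lemma 1, $\prod X_i$ has the KKM property.

Assume that (b) fails. Then the closed sets $N(\pi_S^+)$, where $S$ runs over the finite subsets of the members of $\mathcal X$, have empty intersection. Since $\mathcal K$ is compact, finitely many of them, say $N(\pi_1^+),\dots,N(\pi_r^+)$, already have empty intersection. Consequently

$$N(\pi_1^+\wedge\dots\wedge\pi_r^+)=\emptyset .$$

By Lemma 3, some suspension of a smash power of this map is null-homotopic. Lemma 2(b), applied to the list $X_1,\dots,X_r$ repeated the corresponding number of times, shows that (a) fails. ∎

*Remark.* For families of convexity spaces the hypothesis on $a,b$ can be omitted. It holds as soon as one member has two points, and otherwise both (a) and (b) are true.

To compare condition (b) with contractibility we need two more lemmas. For $A\subset S$ put $V^A=\{v\in V_S:A(v)=A\}$. These sets partition $V_S$, each is homeomorphic to a Euclidean space, and the closure of $V^A$ is $\bigcup_{B\supset A}V^B$.

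**Lemma 4.** *Let $L$ be a spectrum, $Z$ a locally compact space, and $V'\subset V_S$ an open union of sets $V^A$. Suppose that, for each of these $A$, the projection $\Gamma_A\times Z\to Z$ induces an isomorphism in $L_c^*$. Then so does $\pi_S^{-1}(V')\times Z\to V'\times Z$.*

*In particular, if all the $\Gamma_A$ are $K$-acyclic, then $X$ is $K$-essential.*

*Proof.* Choose $V^A\subset V'$ with $A$ maximal. It is closed in $V'$, and $\pi_S^{-1}(V^A)=\Gamma_A\times V^A$. By the suspension isomorphism, our map induces an isomorphism over $V^A\times Z$. The exact sequence and the five lemma give the result by induction on the number of sets $V^A$ in $V'$. ∎

The opposite implication rests on a comparison of two projections near the diagonal, as in the usual proofs of the Lefschetz formula. We call a cohomology class *constant* if it is pulled back from a point.

**Lemma 5.** *Let $X$ be $K$-essential. Let $C\subset D$ be nonempty compact subsets of $X$, with $D$ convex. Suppose that each point of $C$ has a base of neighborhoods in $C$ which are convex. Then every $c\in K^*(D)$ restricts to a constant class on $C$.*

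*Proof.* Write $c=u^*c_0$, where $u$ maps $D$ into a finite polyhedron $P$ in a Euclidean space. Let $r$ be a retraction onto $P$ of its $\eta$-neighborhood, for some $\eta>0$.

Cover $C$ by the relative interiors of convex sets $C_j\subset C$ with $\operatorname{diam}u(C_j)<\eta$. Take a finite open covering of $C$ in which the star of each point lies in some $C_j$, and choose a point in each nonempty member. Let $S$ be the set of chosen points. A partition of unity gives a continuous map $g$ from $C$ to the probability vectors on $S$ such that, for each $x$, the set $\{x\}\cup\{s:g_s(x)>0\}$ lies in some $C_j$.

Regard $g$ as a map into $V=V_S$, and put

$$W=\{v\in V:\max v-\min v<1/|S|\}.$$

Note that $G_S\subset D\times V$. If $(y,v)\in G_S$ and $v-g(x)\in W$, then $g_s(x)>0$ for all $s\in A(v)$. Hence $x$ and $y$ lie in the same $C_j$, and $|u(x)-u(y)|<\eta$.

Consider the two proper maps $C\times G_S\to P\times V$ given by

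$$(x,y,v)\mapsto(u(x),v-g(x)),\qquad (x,y,v)\mapsto(u(y),v-g(x)).$$

The set $P\times W$ has the same inverse image $\Omega$ under both. Their restrictions $\Omega\to P\times W$ are properly homotopic, by means of $r((1-\tau)u(x)+\tau u(y))$. The class $c_0\times\iota$ comes from $K_c^*(P\times W)$, so it has the same pullback under the two maps. Removing $g$ by a proper homotopy, we obtain

$$(c|_C)\times\pi_S^*\iota=1\times e$$

for a certain $e\in K_c^*(G_S)$.

Since $\pi_S^*\iota\ne0$, there is a $K^*$-linear functional $\ell$ on $K_c^*(G_S)$ with $\ell(\pi_S^*\iota)=1$. By the Künneth formula we may apply $\ell$ to the second factor. This gives $c|_C=1\cdot\ell(e)$. ∎

**Theorem 2.** *For a family $\mathcal X$ of locally convex convexity spaces, the following are equivalent:*

(a) *$\mathcal X$ is a KKM family;*

(b) *there is $K\in\mathcal K$ such that all polytopes of all members of $\mathcal X$ are $K$-acyclic;*

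(c) *there is $K\in\mathcal K$ such that all nonempty compact convex subsets of all members of $\mathcal X$ are $K$-acyclic.*

*If the polytopes have the homotopy type of finite polyhedra, one may take $K=H\mathbb Q$ in* (b) *and* (c).

*Proof.* Theorem 1 and Lemma 5, with $C=D$, show that (a) implies (c). Clearly (c) implies (b), and (b) implies (a) by Lemma 4 and Theorem 1.

Under the last hypothesis, (R) allows us to replace $K$ by $H\mathbb Q$ in (b). Lemmas 4 and 5 then give (c) for $H\mathbb Q$. ∎

One might expect the Morava $K$-theories, or the unlimited number of factors, to be removable from Theorem 1. Neither is.

**Theorem 3.** (a) *For each prime $p$ and $1\le h<\infty$, there is a convexity space on a finite polyhedron which is $K(p,h)$-essential and is not $K$-essential for any other $K\in\mathcal K$. All its finite powers have the KKM property.*

(b) *For each $k\ge1$, there is a convexity space $X$ on a finite polyhedron such that $X,X^2,\dots,X^k$ have the KKM property, while some higher power does not.*

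*Proof.* Let $\beta:T\to\mathbb S^0$ be a map of finite spectra. After $m$ suspensions, with $m$ large, the map from $\mathbb S^0$ to the cofiber of $\beta$ is represented by a map of $\mathbb S^m$ into a connected finite polyhedron. Passing to a mapping cylinder, we take it to be an inclusion $\alpha:\mathbb S^m\subset X$.

Identify $\mathbb S^m$ with the round sphere. If $A$ lies in an open hemisphere of $\mathbb S^m$, let $\Gamma_A$ be its spherical convex hull. Put $\Gamma_{\{x\}}=\{x\}$ for all $x\in X$, and $\Gamma_A=X$ in the remaining cases. This defines a convexity space $X=X_\beta$.

For a spectrum $L$, the map $\beta$ induces a map $b$ from $L$ to the function spectrum $L'=F(T,L)$, and so a transformation of cohomology theories. We claim that, for finite $S\subset X$, locally compact $Z$ and $\xi\in L_c^*(V_S\times Z)$,

$$(\pi_S\times1)^*\xi=0\ \Longrightarrow\ b\xi=0 .\tag{2}$$

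Put $X'=\mathbb S^m\cup S$. We first observe that, for locally compact $Z'$ and $\zeta\in L_c^*(X\times Z')$, the restriction of $b\zeta$ to $X'\times Z'$ is pulled back from $Z'$. Indeed, take a base point in $\mathbb S^m$. After subtracting a class pulled back from $Z'$, we may suppose that $\zeta\in\tilde L^*(X\wedge Z'^+)$. Then $\zeta$ vanishes on each $\{x\}\times Z'$, because $X$ is path connected. Also $b\zeta$ vanishes on $\mathbb S^m\times Z'$, because $\alpha\wedge\beta=\alpha\circ\Sigma^m\beta$ is stably null.

In the proof of (2) we omit the factor $Z$ from the notation. Let $V''$ be the closed set $\{v:\Gamma_{A(v)}=X\}$, let $V'=V_S\setminus V''$, and let $G'=\pi_S^{-1}(V')$. Then $G_S\setminus G'=X\times V''$. The hulls over $V'$ are contractible, so Lemma 4 applies to $G'\to V'$ for every spectrum.

Suppose that $\pi_S^*\xi=0$. Since $X\times V''\to V''$ has a section, $\xi$ vanishes on $V''$. It is therefore the image of some $\xi'\in L_c^*(V')$. By exactness, $\pi_S^*\xi'=\delta\zeta$ for some $\zeta\in L_c^*(X\times V'')$.

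Apply $b$ and restrict to the closed subspace

$$G_S\cap(X'\times V_S)=G'\cup(X'\times V'').$$

There $b\zeta$ becomes the pullback of a class $\theta$ on $V''$. By naturality of $\delta$, we have $\pi_S^*b\xi'=\pi_S^*\delta\theta$ on $G'$. Lemma 4 gives $b\xi'=\delta\theta$, whence $b\xi=0$. This proves (2).

It follows that, for $K\in\mathcal K$,

$$X_\beta\text{ is }K\text{-essential}\iff K^*\beta\ne0 .\tag{3}$$

Indeed, if $K^*\beta\neq0$, then $b\iota\ne0$, and (2) gives $\pi_S^*\iota\ne0$. Conversely, if $X_\beta$ is $K$-essential, apply Lemma 5 with $C=\mathbb S^m$ and $D=X$; small spherical caps are convex. It shows that $\alpha^*=0$ in reduced $K$-cohomology, and the cofiber sequence gives $K^*\beta\ne0$.

(a) Take $f:\Sigma^dR\to R$ from (P). Since $f$ is zero in $K(p,h')$-homology for all large $h'$, it is zero in $H\mathbb F_p$-homology, by the spectral sequence argument of Lemma 3. The spectrum $R$ is acyclic for $H\mathbb Q$ and for the theories at the other primes. Thus $K(p,h)$ is the only member of $\mathcal K$ which detects $f$.

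By duality the same is true of the adjoint $\beta:\Sigma^dR\wedge DR\to\mathbb S^0$, where $DR$ is the Spanier–Whitehead dual. Now apply (3) and Theorem 1.

(b) Let $T=\mathbb S^{-1}\cup e^0$, with the cell attached by degree $2^{k+1}$, and let $\beta$ be twice the collapse onto the top cell. For $K\in\mathcal K_2$ the group $K^*(T)$ is killed by $2$, and for the other $K\in\mathcal K$ it is zero. So $K^*\beta=0$ for all $K$. By (3) and Theorem 1, some power of $X_\beta$ lacks the KKM property.

Suppose that $X_\beta^j$ lacks it. By Lemmas 1 and 2(a), $(\pi_1\times\dots\times\pi_j)^*\iota=0$ in integral cohomology for suitable $S_1,\dots,S_j$. Applying (2) to the factors one after another, we obtain $b^j\iota=0$; that is, $(\beta^{\wedge j})^*1=0$. But this class is $2^j$ in $H^0(T^{\wedge j};\mathbb Z)=\mathbb Z/2^{k+1}$. Hence $j>k$. ∎

*Remark.* These examples are not locally convex. We do not decide whether the theories of finite height are needed in Theorem 2 when the polytopes are arbitrary compact spaces.

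Under the hypotheses of Theorem 2, the examples identify the H-space axiom up to the fundamental group.

**Corollary 1.** *Let $X$ be a locally convex convexity space whose polytopes have the homotopy type of finite polyhedra. Then $\mathcal X\cup\{X\}$ is a KKM family for every KKM family $\mathcal X$ of convexity spaces if and only if the polytopes of $X$ are acyclic over $\mathbb Z$. If the polytopes are simply connected, this happens if and only if $(X,\{\Gamma_A\})$ is an H-space.*

*Proof.* For necessity, let $\mathcal X$ consist of a space from Theorem 3(a). By Theorem 1, $X$ is $K(p,h)$-essential, and by Lemma 5 its polytopes are $K(p,h)$-acyclic. Taking $h$ large, we find that each polytope is acyclic modulo every prime, and hence over $\mathbb Z$.

Conversely, such polytopes are $K$-acyclic for every $K\in\mathcal K$, so Lemma 4 and Theorem 1 apply. The last assertion follows from the theorems of Hurewicz and Whitehead. ∎

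## 3. Fan's Minimax Inequality and Nash Equilibria

We now express Theorems 1 and 2 in terms of inequalities. A real function $q$ on a convexity space is *quasi-convex* if $q\le\max_Aq$ on $\Gamma_A$ for every finite $A$; equivalently, its lower level sets are convex. It is *quasi-concave* if $-q$ is quasi-convex.

Statement (b) below is the compact, one-function form of [1, Theorem 4]. In (c), the set $\{x:f(x,y)\nleq\lambda\}$ is in general only a union of convex sets.

**Theorem 4.** *For a family $\mathcal X$ of compact convexity spaces, the following are equivalent.*

(a) *There is $K\in\mathcal K$ such that every member of $\mathcal X$ is $K$-essential.*

(b) *Let $X$ be a finite product of members of $\mathcal X$, let $E$ be a Riesz space, $\lambda\in E$, and $f:X\times X\to E$. Suppose that the sets $\{x:f(x,y)\nleq\lambda\}$ are convex, the sets $\{y:f(x,y)\le\lambda\}$ are closed, and $f(y,y)\le\lambda$ for all $y$. Then some $y_0\in X$ satisfies $f(x,y_0)\le\lambda$ for all $x$.*

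(c) *Let $X=\prod_{i\in I}X_i$ be any product of members of $\mathcal X$, and let $\lambda\in\mathbb R^I$. Let $f:X\times X\to\mathbb R^I$ have coordinates $f_i(x_i,y)$ which are quasi-concave in $x_i\in X_i$ and lower semicontinuous in $y\in X$. If $f(y,y)\le\lambda$ for all $y$, then some $y_0\in X$ satisfies $f(x,y_0)\le\lambda$ for all $x$.*

*The equivalence remains true if* (b) *is restricted to $E=\mathbb R$, or* (c) *to finite $I$.*

*Proof.* By Theorem 1, (a) means that $\mathcal X$ is a KKM family. Assume this.

In (b), put $F(x)=\{y:f(x,y)\le\lambda\}$. If $y\in\Gamma_B$ belonged to no $F(x)$ with $x\in B$, the convex set $\{x:f(x,y)\nleq\lambda\}$ would contain $B$, and hence $y$, which is impossible. So $F$ is KKM, and compactness gives $y_0$.

In (c), suppose that there is no $y_0$. The open sets $U_{i,s}=\{y:f_i(s,y)>\lambda_i\}$ then cover $X$. Choose a finite subcovering, involving the indices in a finite set $J$, and fix the coordinates outside $J$. If $y\in U_{i,s}$ for all $s\in A$, then $f_i(\cdot,y)>\lambda_i$ on $\Gamma_A$, so $y_i\notin\Gamma_A$. We obtain an escape scheme on $\prod_{i\in J}X_i$, contrary to Lemma 1.

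Assume now that a finite product $X=\prod X_i$ lacks the KKM property. Take a KKM multifunction $F$ with closed values and a finite set $S$ with $\bigcap_{s\in S}F(s)=\emptyset$. Put $B(y)=\{s\in S:y\notin F(s)\}$, and let $f(\cdot,y)$ be the indicator function of $\Gamma_{B(y)}$. This set is nonempty and convex, and does not contain $y$. Since $B(y')\supset B(y)$ for $y'$ near $y$, the function $f$ is lower semicontinuous in $y$. Thus (b) fails with $E=\mathbb R$ and $\lambda=0$.

Similarly, Lemma 1 gives an escape scheme on the whole of $X$. Put $A_i(y)=\{s:y\in U_{i,s}\}$. Let $f_i(\cdot,y)$ be the indicator function of $\Gamma_{A_i(y)}$, or zero if $A_i(y)$ is empty. These functions violate (c) with $\lambda=0$. ∎

To treat continuous payoffs we need a supply of continuous quasi-convex functions. Call a convexity space *regular* if, whenever $x\notin\Gamma_A$, some continuous quasi-convex $q$ satisfies $q(x)>\max_Aq$. Compact convex subsets of locally convex vector spaces are regular. So is the ball structure of every compact metric space, by means of the functions $d(\cdot,c)$.

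A compact regular convexity space is locally convex. Indeed, let $O$ be an open neighborhood of $x$. Finitely many sets $\{q_j>c_j\}$, with $q_j$ continuous and quasi-convex and $c_j>q_j(x)$, cover $X\setminus O$. Then $\bigcap_j\{q_j<c_j\}$ is a convex neighborhood of $x$ inside $O$.

**Theorem 5.** *For a family $\mathcal X$ of compact regular convexity spaces, the following are equivalent:*

(a) *every game with finitely many players, strategy spaces in $\mathcal X$, and continuous payoffs which are quasi-concave in each player's own strategy has a Nash equilibrium in pure strategies;*

(b) *there is $K\in\mathcal K$ such that all polytopes of all members of $\mathcal X$ are $K$-acyclic.*

*If the polytopes have the homotopy type of finite polyhedra,* (a) *holds if and only if they are rationally acyclic.*

*Proof.* By Theorem 2, it suffices to prove that (a) holds exactly when $\mathcal X$ is a KKM family. If it is one, apply Theorem 4(c), with $\lambda=0$, to $f_i(x_i,y)=u_i(x_i,y_{-i})-u_i(y)$, where $u_i$ is the payoff of player $i$.

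If it is not, Lemma 1 gives an escape scheme on the whole of a product $X=X_1\times\dots\times X_k$. Choose continuous functions $w_{i,s}:X\to[0,1]$, with closed supports in the $U_{i,s}$, such that at each point one of them equals $1$. For $A\subset S_i$, the compact set

$$D_{i,A}=\mathrm{pr}_i\Big(\bigcap_{s\in A}\operatorname{supp}w_{i,s}\Big)$$

misses $\Gamma_A$. By regularity and compactness, there is a finite nonempty set $\mathcal Q_i$ of continuous quasi-convex functions $X_i\to[0,1]$ such that, for every $A\subset S_i$,

$$x\in D_{i,A}\ \Longrightarrow\ q(x)>\max_Aq\ \text{ for some }q\in\mathcal Q_i .\tag{4}$$

We define a game with $2k$ players, half of whom imitate the others; this is a familiar device (see [13]). Player $i$ chooses $y_i\in X_i$, player $i'$ chooses $z_i\in X_i$, and their payoffs are

$$u_i=-\max_{q\in\mathcal Q_i}\Big(q(y_i)-\max_{s\in S_i}w_{i,s}(z)\,q(s)\Big)_+,\qquad u_{i'}=-\max_{q\in\mathcal Q_i}\big(q(z_i)-q(y_i)\big)_+ ,$$

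where $t_+=\max(t,0)$. These payoffs are continuous, nonpositive, and quasi-concave in the player's own strategy.

Suppose that $(y,z)$ is an equilibrium. Choose $i,s$ with $w_{i,s}(z)=1$, and put $A=\{s':w_{i,s'}(z)>0\}$. Player $i$ can obtain $0$ by choosing $s$, and player $i'$ can obtain $0$ by choosing $y_i$. So both payoffs vanish, and

$$q(z_i)\le q(y_i)\le\max_{s'\in S_i}w_{i,s'}(z)\,q(s')\le\max_Aq\qquad\text{for all }q\in\mathcal Q_i .$$

Since $z_i\in D_{i,A}$, this contradicts (4). ∎

We close with a case in which the criterion can be read off directly.

**Corollary 2.** *Let $X$ be a closed connected Riemannian manifold with distance $d$, and let $\rho>0$ be smaller than its convexity radius. Give $X$ the ball structure of the metric $\min(d,\rho)$. Then Nash's theorem, in the form of Theorem* 5(a) *with $\mathcal X=\{X\}$, holds if and only if $X$ is rationally acyclic.*

*In particular, it holds for the noncontractible space $\mathbb{RP}^2$. It fails for $\mathbb{CP}^2$, although $\mathbb{CP}^2$ itself has the KKM property.*

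*Proof.* A polytope is either $X$ or a nonempty intersection of strongly convex balls. In the second case it is contractible. Since $X$ is itself a compact convex set, Theorems 2 and 5 give the criterion.

Suppose that $X=\mathbb{CP}^2$ lacks the KKM property. Take an escape scheme $\{U_s:s\in S\}$ on $X$ and a partition of unity $\lambda$ subordinate to it. For each $y$, the set $A=\{s:\lambda_s(y)>0\}$ satisfies $y\notin\Gamma_A$. So $\lambda$ maps $X$ into the simplicial complex formed by those $A\subset S$ for which $\Gamma_A\ne X$.

These $\Gamma_A$ are contractible. Induction over the skeleta, as in [9], therefore gives a map $\varphi$ of this complex into $X$ which carries each simplex $A$ into $\Gamma_A$. The map $\varphi\circ\lambda$ has no fixed point. This is impossible, because every self-map of $\mathbb{CP}^2$ has Lefschetz number $1+n+n^2\ne0$ for some integer $n$. ∎
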